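# An elementary proof that a Gaussian unit trained on Gaussian noise becomes narrow

Claude

*Autonomous unpublished manuscript*

***Abstract*— When a Gaussian unit is fitted to pure Gaussian noise by least squares, its width tends to zero in probability. Hagiwara and Fukumizu deduced this from a general upper bound on the degree of over-fitting, proved with covering numbers and a Gaussian comparison inequality. In this article, we give a direct proof from the exponential series and Markov's inequality. It applies to every input distribution with infinite support in the input cube, and we show that this condition is necessary. We also give a short, separate proof of their general upper bound, with a better exponent.**

## I. Introduction

A network with more hidden units than the target function requires can use the spare units to fit noise. The size of this effect determines the penalty in model selection, and its mechanism indicates which parameters should be regularized. In a regular model, the degree of over-fitting has a $\chi^2$ limit. In a network with unidentifiable parameters, it can grow like $\log n$, where $n$ is the number of samples [4][6][9].

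Hagiwara and Fukumizu [7] identified the mechanism for one Gaussian unit. Their main theorem, Theorem 2 of [7], states that for every $\tau>0$ the probability that training selects a width of at least $\tau$ tends to zero. Their proof compares a lower bound for narrow units, taken from [4][6], with an upper bound for classes of finite pseudo-dimension, which is their Theorem 1. The upper bound requires a covering number theorem, two coverings, and a comparison with equicorrelated Gaussian variables. Applying it also requires the pseudo-dimension of the Gaussian units. The bound is developed further in [8]. The argument can be shortened by quoting Dudley's entropy integral or the Sudakov–Fernique inequality (see e.g. [13]), but the work is then done inside the quoted theorem.

In this article, we prove the main theorem without any of these tools. Up to a factor that has no effect on the fit, a wide Gaussian unit is the exponential of a quadratic polynomial with bounded coefficients. Once the exponential is expanded, a single random series with bounded mean dominates all wide units simultaneously. Narrow units, in contrast, can fit any one of an increasing number of independent normal variables.

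The ingredients have precedents. Our treatment of narrow units is the localization idea of [4][6][9], and obtaining divergence from many nearly independent directions goes back to Hartigan [10]. Taylor expansion of the Gaussian kernel is standard [2], as is bounding a Gaussian average through a feature expansion [1]. Related expansions are used for mixture likelihoods in [11][14]. Our contribution is the observation that such an expansion, taken jointly in the center and the width, replaces the entire upper bound argument needed for the main theorem of [7].

Section II fixes the notation. Section III states the general upper bound, which is proved in the Appendix. Section IV contains the complete proof of the main theorem, which does not use Section III or the Appendix. Section V concludes.

## II. Framework of least squares fitting

Let $\mathbf X=(X_1,\dots,X_n)$ consist of i.i.d. inputs with distribution $\mu$ on $\mathbf R^d$. The outputs $\mathbf Y=(Y_1,\dots,Y_n)$ are i.i.d. $N(0,1)$ and independent of $\mathbf X$. For a function $g$, write $\boldsymbol g=(g(X_1),\dots,g(X_n))$. We fit the data by $cg$, where $c\in\mathbf R$ and $g$ ranges over a class $G$ of functions with values in $[-1,1]$. For $\boldsymbol g\ne0$, orthogonal projection gives

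$$
\min_{c\in\mathbf R}\|\mathbf Y-c\boldsymbol g\|^2=\|\mathbf Y\|^2-Z^2(\boldsymbol g),
\qquad
Z(\boldsymbol g):=\frac{\langle\mathbf Y,\boldsymbol g\rangle}{\|\boldsymbol g\|}. \tag{1}
$$

Training therefore amounts to maximizing $|Z|$. As in [7], we call $\sup_{g\in G}Z^2(\boldsymbol g)$ the degree of over-fitting. Note that $Z$ is continuous on $\mathbf R^n\setminus\{0\}$ and is unchanged when $\boldsymbol g$ is multiplied by a positive number.

## III. An upper bound for $\sup Z^2(\boldsymbol g)$ over a general class

In this section, $\mathbf X$ is fixed and $G$ satisfies the two conditions of [7].

*Assumption 1:* For some $\delta\in(0,1)$, every $g\in G$ satisfies $\|\boldsymbol g\|^2\ge\delta n$.

*Assumption 2:* The subgraphs $\{(x,s):s\le g(x)\}$, $g\in G$, have VC dimension at most $\gamma$, where $\gamma$ is a positive integer.

*Theorem 1:* Under Assumptions 1 and 2, there is $n_0$, depending only on $\gamma$, such that for $n\ge n_0$ and $0\le t\le\log n$,

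$$
\mathbf P\left(\sup_{g\in G}|Z(\boldsymbol g)|>t+\frac4{\sqrt\delta}\,\middle|\,\mathbf X\right)
\le\left((\log n)^4+2\right)^\gamma e^{-t^2/2}+e^{-(\log n)^2/4}. \tag{2}
$$

The proof is in the Appendix.

For $t=\sqrt{\alpha\log n}-4/\sqrt\delta$, the right side of (2) is $n^{-\alpha/2+o(1)}$. Absorbing the finitely many small values of $n$ into a constant gives the following.

*Corollary 1:* Under Assumptions 1 and 2, for $\alpha>0$ and $0<\kappa<\alpha/2$, there is $C=C(\alpha,\kappa,\gamma,\delta)$ such that, for all $n\ge2$,

$$
\mathbf P\left(\sup_{g\in G}Z^2(\boldsymbol g)>\alpha\log n\,\middle|\,\mathbf X\right)\le Cn^{-\kappa}.\qquad\square
$$

Any $\kappa\in(\alpha/8,\alpha/2)$ yields Theorem 1 of [7], whose bound has order $n^{-\alpha/8}/\sqrt{\log n}$ at the higher threshold $\alpha\log n+\beta$. Integrating over $\mathbf X$ yields Corollary 1 of [7].

## IV. The width of a trained Gaussian unit

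### A. Main theorem

Let $0<K<M$, and let $\mu$ be a distribution on $[-K,K]^d$. A Gaussian unit with width $b_0>0$ and center $\boldsymbol b_1\in[-M,M]^d$ is

$$
g_{\boldsymbol b}(x)=\exp\left\{-\frac{\|x-\boldsymbol b_1\|^2}{2b_0}\right\},\qquad \boldsymbol b=(b_0,\boldsymbol b_1).
$$

Fix $\tau>0$ and put

$$
S=\sup_{\boldsymbol b}|Z(\boldsymbol g_{\boldsymbol b})|,
\qquad
S_\tau=\sup_{\boldsymbol b:\,b_0\ge\tau}|Z(\boldsymbol g_{\boldsymbol b})|.
$$

By (1), if some least squares fit has width at least $\tau$, then $S_\tau=S$. We bound the probability of the latter event, so that neither existence nor uniqueness of the fit is needed. For every $t>0$,

$$
\mathbf P(S_\tau=S)\le\mathbf P(S_\tau>t)+\mathbf P(S\le t). \tag{3}
$$

**Wide units.** Expanding the square shows that $g_{\boldsymbol b}(x)$ is a positive constant times $e^{\langle\theta,\phi(x)\rangle}$, where

$$
\phi(x)=\left(\frac xK,\ \frac{\|x\|^2}{dK^2}\right)\in[-1,1]^{d+1},
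\qquad
\theta=\left(\frac{K\boldsymbol b_1}{b_0},\ -\frac{dK^2}{2b_0}\right).
$$

The constant cancels in $Z$. If $b_0\ge\tau$, each coordinate of $\theta$ is at most $r:=dKM/\tau$ in absolute value. With $R:=(d+1)r$, the vector $(e^{\langle\theta,\phi(X_i)\rangle})_{i\le n}$ therefore has norm at least $e^{-R}\sqrt n$. In the numerator of $Z$, substitute the series

$$
e^{\langle\theta,\phi\rangle}=\sum_k\frac{\theta^k\phi^k}{k!},
$$

where $k$ runs over the multi-indices in $\{0,1,2,\dots\}^{d+1}$. This gives

$$
S_\tau\le e^R\sum_k\frac{r^{|k|}}{k!}\,|\xi_k|,
\qquad
\xi_k:=\frac1{\sqrt n}\sum_{i=1}^nY_i\,\phi(X_i)^k. \tag{4}
$$

Since $|\phi(X_i)^k|\le1$, we have $\mathbf E\xi_k^2\le1$, and hence $\mathbf E|\xi_k|\le1$. Also $\sum_k r^{|k|}/k!=e^R$. Taking expectations of the nonnegative terms in (4), we obtain

$$
\mathbf ES_\tau\le e^{2R}\qquad\text{for every }n. \tag{5}
$$

**Narrow units.** Let $N_n$ be the number of distinct values among $X_1,\dots,X_n$. Each such value $a$ is an admissible center. As $b_0\to0$, the vector $\boldsymbol g_{(b_0,a)}$ tends to the indicator of $I_a=\{i:X_i=a\}$. Hence

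$$
S\ge\max_a\left|\frac1{\sqrt{|I_a|}}\sum_{i\in I_a}Y_i\right|.
$$

The sets $I_a$ are disjoint, so given $\mathbf X$ these $N_n$ normalized sums are independent $N(0,1)$ variables. With $q(t):=\mathbf P(|Y_1|\le t)<1$, it follows that

$$
\mathbf P(S\le t)\le\mathbf E\,q(t)^{N_n}. \tag{6}
$$

**Comparison.** By (3), (5), (6) and Markov's inequality,

$$
\mathbf P(S_\tau=S)\le\frac{e^{2R}}t+\mathbf E\,q(t)^{N_n}. \tag{7}
$$

Suppose that the support of $\mu$ is infinite. For every $m$ there are then $m$ disjoint balls of positive probability, and almost surely each of them eventually contains an input. Thus $N_n\to\infty$ almost surely, and the last term of (7) tends to zero by bounded convergence. Letting $n\to\infty$ and then $t\to\infty$ proves the main theorem.

*Theorem 2:* Let $\mu$ be any distribution on $[-K,K]^d$ whose support is an infinite set. For every $\tau>0$,

$$
\lim_{n\to\infty}\mathbf P(S_\tau=S)=0.
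$$

In particular, the probability that some least squares fit has width at least $\tau$ tends to zero. □

The same inequalities give more when $\mu$ has no atoms, so that $N_n=n$ almost surely. For $t^2=(2-\epsilon)\log n$ with $0<\epsilon<2$, the normal tail estimate gives $n(1-q(t))\to\infty$, and so $q(t)^n\to0$. Thus (6) recovers the lower bound $(2-\epsilon)\log n$ on the degree of over-fitting stated in [7].

In the same case, (7) with $t=\sqrt{\log n}$ shows that Theorem 2 remains true for the shrinking threshold $\tau=C/\log\log n$, for any $C>4d(d+1)KM$.

### B. Inputs with finitely many values

The statement in [7] puts no condition on the support of $\mu$, although its lower bound implicitly needs one. The next result shows that Theorem 2 covers every input distribution for which its conclusion is true.

*Proposition 1:* If $\mu$ has finite support $\{a_1,\dots,a_m\}$, then $\liminf_n\mathbf P(S_\tau=S)>0$ for every $\tau>0$.

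**Proof.** Let $V$ be the linear span of the functions $1,x_1,\dots,x_d,\|x\|^2$. It contains $\log(cg_{\boldsymbol b})$ whenever $c>0$. Those logarithms for which $b_0>\tau$ and $\boldsymbol b_1\in(-M,M)^d$ form an open subset of $V$. Fix one of them, $\log f^*$.

Restriction to the support is linear, and hence open onto its image. So there is $\eta\in(0,\min_jf^*(a_j))$ such that every $e^v$, $v\in V$, within $\eta$ of $f^*$ on the support agrees there with some $cg_{\boldsymbol b}$ of width greater than $\tau$.

Let $n_j$ be the number of inputs equal to $a_j$, and put $p=\frac12\min_j\mu(\{a_j\})$. With probability tending to one, $n_j\ge pn$ for all $j$. Condition on such inputs, and let $W_j$ be $\sqrt n$ times the mean output at $a_j$. The $W_j$ are independent centered normal variables with variances in $[1,1/p]$. Hence the event

$$
\max_j|W_j-f^*(a_j)|<\eta\sqrt p/2 \tag{8}
$$

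has probability bounded below by a positive constant independent of $n$.

Apart from a term not involving $f$, the sum of squared errors of $f/\sqrt n$ is $\sum_j(n_j/n)(W_j-f(a_j))^2$. On (8), this is less than $\eta^2p/4$ for $f=f^*$. Any $f=cg_{\boldsymbol b}$ that does at least as well satisfies $|W_j-f(a_j)|<\eta/2$ for all $j$. It is therefore within $\eta$ of $f^*$ on the support, has $c>0$, and agrees there with a fit of width greater than $\tau$. Thus $S_\tau=S$ on (8). □

The failure is not merely a matter of ties. For $d=1$ and $m=3$, restriction is a bijection from $V$ to $\mathbf R^3$. On (8), exactly one parameter $(c,\boldsymbol b)$ then interpolates the three mean outputs, and its width exceeds $\tau$.

## V. Conclusions and future works

We have derived the narrowing of a Gaussian unit from two facts. The largest value of $|Z|$ over wide units has bounded mean, while the largest value over all units diverges in probability. Because the first quantity is bounded, no growth rates have to be compared.

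The bound (5) uses only that, given the inputs, the outputs are centered and uncorrelated with variance at most one. For inputs without atoms, (6) holds for any i.i.d. noise. For such inputs, the proof of Theorem 2 therefore applies unchanged to any centered i.i.d. noise with unit variance and unbounded support.

The constant $e^{2R}$ grows quickly as $\tau\to0$, and we do not claim that $1/\log\log n$ is the true order of the trained width. The series argument also does not settle the case of several units, since cancellation between units can make the denominator of $Z$ small. Both questions require further arguments.

## Appendix

We prove Theorem 1. As in [7], each function is approximated at a fine and at a coarse scale. Here the fine approximation is rounding, and the coarse one comes from a single random sample of test points, a device due to Dudley [3] (see also [5]). Union bounds then suffice, with no covering number theorem, comparison inequality or concentration theorem.

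We use the normal tail bound

$$
\mathbf P\big(|\langle\mathbf Y,v\rangle|>s\|v\|\big)\le e^{-s^2/2}\qquad(v\in\mathbf R^n,\ s\ge0), \tag{9}
$$

and the following weak form of Sauer's lemma [12].

*Lemma 1:* A family of subsets of an $m$-point set with VC dimension at most $\gamma$ has at most $(m+1)^\gamma$ members.

**Proof.** The cases $m=0$ and $\gamma=0$ are immediate. Otherwise, delete one point. The size of the family is the number of traces on the remaining points, plus the number of traces that extend both with and without the deleted point. The latter traces have VC dimension at most $\gamma-1$. By induction, the total is at most $m^\gamma+m^{\gamma-1}\le(m+1)^\gamma$. □

**Proof of Theorem 1.** Put $L=\log n$ and $J=(2n^2+1)^\gamma$. Choose $n_0$ so that $J^2<e^{L^2/4}$ for $n\ge n_0$.

*Rounding.* Round every coordinate of every $\boldsymbol g$ down to a multiple of $1/n$, and let $H$ be the set of resulting vectors. Encode $h\in H$ by

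$$
A_h=\{(i,k)\in\Omega:k/n\le h_i\},\qquad
\Omega=\{1,\dots,n\}\times\{-n+1,\dots,n\}.
$$

If $h$ comes from $g$, then $(i,k)\in A_h$ exactly when $(X_i,k/n)$ lies in the subgraph of $g$. Hence the sets $A_h$ have VC dimension at most $\gamma$, and Lemma 1 gives $|H|\le J$. Since $|h_i-h_i'|\le2$, we also have

$$
\frac{|A_h\triangle A_{h'}|}{|\Omega|}=\frac1{2n}\sum_{i=1}^n|h_i-h'_i|\ge\frac{\|h-h'\|^2}{4n}. \tag{10}
$$

*Sampling.* Draw $m=\lceil L^4\rceil$ independent uniform points of $\Omega$. If $\|h-h'\|>\sqrt n/L$, then by (10) they all miss $A_h\triangle A_{h'}$ with probability at most $e^{-m/(4L^2)}\le e^{-L^2/4}$. There are at most $J^2$ such pairs, so some sample distinguishes all of them. Fix this sample, which does not depend on $\mathbf Y$.

Group the vectors $h\in H$ by the trace of $A_h$ on the sample. Choose one representative in each group, and let $\pi h$ be the representative of the group of $h$. By Lemma 1 there are at most $(L^4+2)^\gamma$ representatives, and by the choice of the sample, $\|h-\pi h\|\le\sqrt n/L$.

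*Union bound.* Apply (9) with $s=t$ to the representatives. Apply it with $s=L$ to the vectors $h-\pi h$ and the $n$ coordinate vectors, which number at most $J+n\le J^2$. The probability that any of these deviations occurs is at most

$$
(L^4+2)^\gamma e^{-t^2/2}+J^2e^{-L^2/2},
$$

which does not exceed the right side of (2).

Suppose that none occurs. Let $g\in G$, and let $h$ be the rounding of $\boldsymbol g$. Then $\sum_i|g(X_i)-h_i|\le1$ and $\|\boldsymbol g-h\|\le1/\sqrt n\le\sqrt n/L$. Since $t\le L\le\sqrt n$,

$$
\begin{aligned}
|\langle\mathbf Y,\boldsymbol g\rangle|
&\le|\langle\mathbf Y,\pi h\rangle|+|\langle\mathbf Y,h-\pi h\rangle|+|\langle\mathbf Y,\boldsymbol g-h\rangle|\\
&\le t\left(\|\boldsymbol g\|+\frac{2\sqrt n}L\right)+\sqrt n+L\\
&\le t\|\boldsymbol g\|+4\sqrt n.
\end{aligned}
$$

Dividing by $\|\boldsymbol g\|\ge\sqrt{\delta n}$ gives $|Z(\boldsymbol g)|\le t+4/\sqrt\delta$ for every $g\in G$, which proves (2). □
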